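# Single-Pressure Distillation of Ideal Multicomponent Mixtures Can Approach the Second-Law Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the least heat with which a finite network of equilibrium stages, all at one pressure, converts given feeds into given products. The mixture obeys Raoult's law with constant latent heats and a fixed volatility order. Sensible heat is neglected, and every stream contains every component, so pure products arise as limits. First, we show that, for three or more components, heat integration brings the infimum of the duty down to the bound given by the first and second laws of thermodynamics. Second, for four or more components and generic latent heats, we show that the same is true *without any heat integration*. For four or more components, the familiar Underwood–Petlyuk minimum is thus unstable: it disappears under arbitrarily small perturbations of equal latent heats. Third, we show that the thresholds of three and four components cannot be lowered. The proofs use a strong duality theorem whose dual variables are generalized entropies, and show that the thermodynamic entropy is the only one. They give no bound on the number of stages. Finally, on seven benchmark mixtures, the limit is 1.9 to 21.8 times smaller than the reported optimum over conventional and thermally coupled configurations.

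## 1 Introduction

Distillation consumes a large share of industrial heat, and opinions differ on whether this is inherent in the method (Sholl and Lively, 2016; Agrawal and Tumbalam Gooty, 2020). Tumbalam Gooty et al. (2020) developed a mixed-integer nonlinear program (MINLP) that finds the least vapor duty over regular-column configurations. Their optima are several times larger than thermodynamics requires. This raises a question that no search over a fixed superstructure can answer. Is the excess a property of distillation, or of the configurations and the model?

For a binary mixture, distillation does obey restrictions beyond the second law. For $N$ components, the accepted target is the duty of the fully thermally coupled, or Petlyuk, configuration. It is computed from Underwood's equations, which assume constant relative volatilities and constant molar overflow. For an ideal mixture, these assumptions amount to equal latent heats.

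We allow unequal latent heats and arbitrary finite networks, and make three advances for the ideal model of §2. First, we prove that the second-law bound is the exact infimum for every task when $N\ge3$ and hotter stages may heat colder ones. Second, we prove that it is also the exact infimum without such exchanges when $N\ge4$ and the latent heats avoid a closed set of measure zero. No compressor or second pressure level is used. Third, we show that the first statement fails for $N=2$, and that the second fails for an open set of ternary mixtures and for equal latent heats.

In §2, we describe the model and review earlier work. §3 defines the problem and states the results. We derive the dual in §4 and solve it in §5. §6 examines the assumptions, §7 compares the limit with published optima, and §8 concludes.

## 2 The Distillation Process

Fix the pressure. Component $p\in\{1,\dots,N\}$ has boiling point $T_p$ and latent heat $\lambda_p>0$, where $T_1<\dots<T_N$. We write $\beta=1/(RT)$, so that $\beta_1>\dots>\beta_N$. Raoult's law and the Clausius–Clapeyron equation give the equilibrium ratios

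$$K_p(\beta)=\exp\big(\lambda_p(\beta_p-\beta)\big).$$

Throughout, we assume that the volatility order is fixed over the boiling range:

$$K_1(\beta)>\dots>K_N(\beta)\qquad\text{for }\beta\in[\beta_N,\beta_1].\tag{1}$$

For given boiling points, the vectors $\lambda$ satisfying (1) form an open convex cone $\Lambda$ that contains all positive constant vectors. If every $\lambda_p$ equals $\bar\lambda$, the relative volatilities $\alpha_p=e^{\bar\lambda\beta_p}$ are constant, molar overflow is constant, and heat duty is $\bar\lambda$ times vapor duty. This is the physical model behind the MINLP.

Let $\mathcal X$ be the open composition simplex. A liquid $x\in\mathcal X$ has a bubble point $\beta(x)\in(\beta_N,\beta_1)$, defined by $\sum_pK_px_p=1$, and an equilibrium vapor $y_p(x)=K_px_p$. Both functions are analytic near the closed simplex, and $d\beta=\sum_pK_p\,dx_p/(\lambda\cdot y)\ne0$. The map $x\mapsto y$ is a diffeomorphism of $\mathcal X$, inverted by a dew-point calculation.

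A *stream* $u=(f,h)$ consists of component flows $f$ and an enthalpy flow $h$. Neglecting sensible heat, streams range over the cone

$$\mathcal K=\{(f,h): f\in\mathbb R^N_{>0},\ 0\le h\le\lambda\cdot f\}.$$

We write $e_p$ for the $p$th unit vector and $e_h$ for the unit enthalpy vector. Define

$$\ell(x)=(x,0),\qquad v(x)=(y,\lambda\cdot y),\qquad \mu(x)=(-\ln x_1,\dots,-\ln x_N,\beta(x)).$$

The *tie cone* of $x$ consists of the nonzero streams $L\ell(x)+Vv(x)$ with $L,V\ge0$. For vector fields $X,Y$ on $\mathcal X$, acting by differentiation, the identity $\ln y_p=\ln x_p+\lambda_p(\beta_p-\beta)$ gives

$$\ell\cdot d\mu=v\cdot d\mu=0,\qquad X\ell\cdot Y\mu=-g(X,Y),\qquad Xv\cdot Y\mu=-\tilde g(X,Y).\tag{2}$$

Here $g=\sum_p dx_p^2/x_p$ and $\tilde g=\sum_p dy_p^2/y_p$ are positive definite. In particular, $d\mu$ maps the tangent space isomorphically onto the annihilator of $\ell$ and $v$.

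**Lemma 1.** *Every $u\in\mathcal K$ lies in the tie cone of exactly one point $x(u)$, which depends analytically on $u$. The entropy, in units of $R$,*

$$S(u)=\mu(x(u))\cdot u=\min_{x\in\mathcal X}\mu(x)\cdot u,$$

*is concave, and is linear on each tie cone.*

*Proof.* The function $x\mapsto\mu(x)\cdot u$ tends to $+\infty$ at the boundary, so it has a critical point. At any critical point, (2) gives $u=L\ell+Vv$, where $V=h/(\lambda\cdot y)\ge0$ and $L=(\lambda\cdot f-h)/(\lambda\cdot x)\ge0$. Whenever $u$ has such a representation and $x'\ne x$, Gibbs' inequality gives

$$(\mu(x')-\mu(x))\cdot u=L\sum_px_p\ln\frac{x_p}{x'_p}+V\sum_py_p\ln\frac{y_p}{y'_p}>0.$$

This proves uniqueness and the formula for $S$. The Hessian at the minimizer is $Lg+V\tilde g$, so the implicit function theorem gives analyticity. ∎

Thus $(L,V,x)$ are coordinates on the interior of $\mathcal K$. With $|f|=\sum_pf_p$, a liquid has entropy $\sum_pf_p\ln(|f|/f_p)$. Vaporizing it completely adds $\sum_p\lambda_p\beta_pf_p$.

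Minimum duty has a long history. Underwood (1948) treated a single column, and Fidkowski and Królikowski (1986) the ternary Petlyuk configuration. Halvorsen and Skogestad (2003) obtained the Petlyuk duty for all $N$. They conjectured that, in Underwood's model, it is minimal among adiabatic arrangements without internal heat exchange. Mathew et al. (2022) added heat integration to the configuration search. Drake and Manousiouthakis (2002) expressed optimization over all networks as an infinite linear program, which they approximated numerically. We use the same linearity.

The second-law bound is classical. Reversible distillation (Fonyó, 1974) and diabatic columns (Schaller et al., 2001) reduce entropy production by exchanging heat at many temperatures, and Halvorsen (2001) discusses the savings from internal heat exchange. Reversibility of the columns does not, however, imply minimum duty. For that, nearly all external heat must enter near $T_N$ and leave near $T_1$. We know of no earlier proof that single-pressure networks can accomplish this. A physical precedent is the single-pressure absorption refrigerator, which uses three fluids (Einstein and Szilard, 1930).

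Obtaining entropies from the Hahn–Banach theorem is an idea used by Feinberg and Lavine (1983), Lieb and Yngvason (1999) and Fritz (2017). The equations in §5.1 are those for entropies of a system of conservation laws. Jenssen and Kogan (2012) analyzed them in an eigenframe, and Agafonov and Ferapontov (1996) related them to families of lines. These equations are known to be overdetermined in general. Our work lies in proving uniqueness for distillation, globally and among nonsmooth solutions.

## 3 Problem Definition

A *task* $\nu$ consists of finitely many feeds and products in $\mathcal K$ with equal total component flows. We identify a two-phase stream with its two equilibrium phases. For a function $\Phi$ on $\mathcal K$, let $\Delta\Phi$ be its sum over the products minus its sum over the feeds.

A *network* is a finite set of equilibrium stages. Stage $s$ mixes its inlets, receives net heat $q_s$, and releases the two phases of the resulting stream $u_s\in\mathcal K$. Feeds and stage outlets may be divided in any proportions among stage inlets and products. Trays, reboilers, condensers and blenders are all stages.

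Any stage may draw heat from a hot utility or reject heat to a cold utility. Utilities at $T_N$ and $T_1$ suffice. The *duty* is the total heat drawn from the hot utility. In a *heat-integrated* network, a stage may also pass heat to any strictly colder stage.

Let $Q^*(\nu)$ be the infimum of the duty over networks without heat integration that perform $\nu$ exactly. Let $Q^{\rm HI}(\nu)\le Q^*(\nu)$ be the infimum with heat integration. The first and second laws bound both from below by

$$Q^{\rm lo}(\nu)=\max\Big\{0,\ \Delta h,\ \frac{\beta_1\Delta h-\Delta S}{\beta_1-\beta_N}\Big\}.\tag{3}$$

**Theorem 1.** *Let $N\ge3$ and $\lambda\in\Lambda$. Then $Q^{\rm HI}(\nu)=Q^{\rm lo}(\nu)$ for every task $\nu$.*

**Theorem 2.** *Let $N\ge4$ and fix the boiling points. There is a real-analytic function $\mathcal D\not\equiv0$ on $\Lambda$ such that, whenever $\mathcal D(\lambda)\ne0$, we have $Q^*(\nu)=Q^{\rm lo}(\nu)$ for every task $\nu$.*

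The condition $\mathcal D(\lambda)\neq0$ holds on an open dense subset of $\Lambda$ of full measure.

**Corollary 1.** *Let a saturated liquid feed with flows $F$ be split into $N$ liquid products that tend to the pure components. Then $Q^{\rm HI}$, under the hypotheses of Theorem 1, and $Q^*$, under those of Theorem 2, tend to*

$$\frac{T_N}{T_N-T_1}\;RT_1\sum_pF_p\ln\frac{|F|}{F_p}.\tag{4}$$

This is the minimum work of separation divided by the Carnot efficiency between the extreme boiling points. It does not depend on the intermediate boiling points.

**Remark 1.** Neither infimum changes if vapor may not recirculate. Given a network, let $I$ be its collection of stage inlets. Its outlets and feeds together make up $I$ and the products. Take $M$ copies at scale $1/M$, and let each copy supply the inlets $I/M$ of the next. Return the last $I/M$ to the first copy, condensing its vapor streams and vaporizing them again on arrival. Vapor now flows only forward, and the extra duty is $O(1/M)$. This is the standard device of reusing a catalyst.

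**Remark 2.** Under the hypotheses of either theorem, let $\Delta h=0$ and $Q>Q^{\rm lo}$. One reboiler and one condenser, each of duty $Q$, can carry all but an arbitrarily small part of the utility load. Let them totally vaporize nearly pure component $N$ and totally condense nearly pure component 1. The remaining task has zero enthalpy change, and its entropy change is close to $\Delta S+Q(\beta_1-\beta_N)>0$. Its infimal duty is therefore zero.

## 4 Dual Formulation

### 4.1 Space of Tasks

Let $\mathcal V$ be the real vector space with basis $\{[\ell(x)],[v(x)]:x\in\mathcal X\}$. For $u=L\ell(x)+Vv(x)$, put $[u]=L[\ell(x)]+V[v(x)]$. We identify a task with $\sum_{\rm products}[u]-\sum_{\rm feeds}[u]$. Tasks then form the subspace $\mathcal T\subset\mathcal V$ of elements with zero net component flows.

A set of stages can be connected to perform $\nu$ if and only if

$$\nu=\sum_s\Big([u_s]-\sum_{\text{inlets }u\text{ of }s}[u]\Big),\tag{5}$$

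because (5) says that supply equals demand for each saturated phase. Networks can be scaled and juxtaposed. Hence $Q^*$ and $Q^{\rm HI}$ are positively homogeneous and subadditive. We next show that they are finite, which lets us use duality without taking any closure.

**Lemma 2.** *Let $U\subseteq\mathbb R^N$ be a linear subspace. If $y(x)\in U$ for all $x$ in a nonempty relatively open subset of $U\cap\mathcal X$, then $U=\mathbb R^N$.*

*Proof.* By analyticity and continuity, $y$ maps $U\cap\overline{\mathcal X}$ into itself. By (1), the iterates of a point under $y$ converge to $e_p$, where $p$ is its lightest component present. Starting from $x\in U\cap\mathcal X$, we obtain $e_1\in U$. Starting from the normalization of $x-x_1e_1$, we obtain $e_2\in U$, and so on. ∎

**Proposition 1.** *Every task is performed by some network without heat integration.*

*Proof.* See Appendix A. ∎

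### 4.2 Generalized Entropies

**Definition 1.** A *generalized entropy* is a concave function $\Phi:\mathcal K\to\mathbb R$ that is linear on every tie cone. It is *trivial* if $\Phi(u)=cS(u)+W\cdot u$ for a constant $c$ and a vector $W=(w,w_0)\in\mathbb R^N\times\mathbb R$.

Given $\Phi$, let $P(x)$ be a supergradient at a point $L\ell(x)+Vv(x)$ with $L,V>0$. By homogeneity, $P(x)\cdot u\ge\Phi(u)$ on $\mathcal K$, with equality at that point and hence on the whole tie cone. The set of supergradients therefore does not depend on $L,V>0$. We write $P_h$ for the last coordinate of $P$, and consider the conditions

$$-1\le P_h(x)\le0,\tag{6}$$

$$P_h(x)\le P_h(x')\quad\text{whenever }\beta(x)<\beta(x').\tag{7}$$

**Proposition 2.** *Let $\nu$ be a task.*

1. *If $\Phi$ is a generalized entropy satisfying (6), then $Q^*(\nu)\ge-\Delta\Phi$. If (7) also holds, then $Q^{\rm HI}(\nu)\ge-\Delta\Phi$.*
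2. *Some generalized entropy satisfying (6) has $Q^*(\nu)=-\Delta\Phi$. Some generalized entropy satisfying (6), and satisfying (7) for $x,x'$ outside a null set, has $Q^{\rm HI}(\nu)=-\Delta\Phi$.*
3. *Trivial generalized entropies satisfy (7). The maximum of $-\Delta\Phi$ over those satisfying (6) is $Q^{\rm lo}(\nu)$.*

*Proof.* (1) With $x_s=x(u_s)$, we have

$$\Phi(u_s)=P(x_s)\cdot u_s\ge\sum_{\text{inlets }u}\Phi(u)+P_h(x_s)q_s.$$

Summing and using (5) gives $\Delta\Phi\ge\sum_sP_h(x_s)q_s$. By (6), the hot utility contributes at least minus the duty, and the cold utility contributes at least zero. By (7), each internal transfer contributes at least zero.

(2) Let $Q$ be either infimum. It is a finite sublinear function on $\mathcal T$. The Hahn–Banach theorem gives a linear $\Psi\le Q$ with $\Psi(\nu)=Q(\nu)$. Extend $\Psi$ linearly to $\mathcal V$, and set $\Phi(u)=-\Psi([u])$. This function is linear on tie cones.

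An adiabatic stage performs $[u+u']-[u]-[u']$ with zero duty. So $\Phi$ is superadditive, and hence concave. A heated stage and a cooled stage give $-q\le\Phi(u+qe_h)-\Phi(u)\le0$ for $q>0$, which implies (6).

With heat integration, take interior streams $u,u'$ with $\beta(x(u))<\beta(x(u'))$. Two stages with these contents, exchanging a small heat $q$, give

$$\Phi(u)+\Phi(u')\ge\Phi(u+qe_h)+\Phi(u'-qe_h).$$

A concave function is differentiable almost everywhere, so $P(x)$ is unique for almost every $x$. Letting $q\downarrow0$ gives (7) at such points.

(3) Concavity forces $c\ge0$, and $P_h=c\beta+w_0$, so (7) holds. Condition (6) confines $(c,w_0)$ to the triangle with vertices $(0,0)$, $(0,-1)$ and $(1,-\beta_1)/(\beta_1-\beta_N)$. At these vertices, $-\Delta\Phi=-c\Delta S-w_0\Delta h$ takes the three values in (3). ∎

It remains to show that the generalized entropies in part 2 are trivial.

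## 5 Solution of the Dual

Throughout this section, $n=N-1\ge2$.

### 5.1 Differential Equations

Define an operator on the tangent space of $\mathcal X$ by

$$CX=Xy-B(X)(y-x),\qquad B(X)=\frac{\lambda\cdot Xy}{\lambda\cdot y}.\tag{8}$$

Since $Xy_p=K_pXx_p-\lambda_py_p\,d\beta(X)$, its entries are rational in $(x,K,\lambda)$ and analytic near the closed simplex. We have $Xv-(CX)\ell=B(X)(v-\ell)$, so (2) gives $g(CX,Y)=\tilde g(X,Y)$. Thus $C$ has real eigenvalues $\kappa_1,\dots,\kappa_n$, with eigenvectors $r_1,\dots,r_n$ orthogonal for both $g$ and $\tilde g$. The equation $Cr=\kappa r$ reads

$$(K_p-\kappa)\,r(\ln x_p)=K_p\lambda_p\,d\beta(r)+B(r)(K_p-1),\qquad p=1,\dots,N.\tag{9}$$

Work near a point where the eigenvalues are simple. Choose the $r_j$ analytic and put $\mu_j=r_j\mu$. For $i\ne j$, we have $\ell\cdot r_i\mu_j=g(r_i,r_j)=0$, and likewise $v\cdot r_i\mu_j=0$. So there are analytic functions $\Gamma_{ij}^k$ with

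$$r_i\mu_j=\sum_k\Gamma_{ij}^k\mu_k,\qquad [r_i,r_j]=\sum_k(\Gamma_{ij}^k-\Gamma_{ji}^k)r_k\qquad(i\ne j).\tag{10}$$

**Proposition 3.** *For any generalized entropy, there are distributions $a_j$ on this neighborhood such that $r_jP=a_j\mu_j$ and, for distinct $i,j,k$,*

$$r_ia_j=\Gamma_{ji}^j(a_i-a_j),\tag{11}$$

$$\Gamma_{ij}^k(a_j-a_k)=\Gamma_{ji}^k(a_i-a_k).\tag{12}$$

*If all $a_j$ coincide, then $\Phi$ is locally trivial. That is, it agrees with a trivial function on the tie cones over a neighborhood of the point.*

*Proof.* The map $P$ is locally bounded and almost everywhere continuous. For $L,V>0$, the function $\Phi(L\ell+Vv)=P\cdot(L\ell+Vv)$ is locally Lipschitz in $x$. Its differential is $P\cdot(L\,d\ell+V\,dv)$ almost everywhere. By the Leibniz rule, $\ell\cdot dP=v\cdot dP=0$ in distributions. Hence $r_jP=\sum_ka_{jk}\mu_k$ for some distributions $a_{jk}$.

Taking exterior derivatives shows that $r_i\ell\cdot r_jP$ and $r_iv\cdot r_jP$ are symmetric in $i,j$. With $g_i=g(r_i,r_i)$, this says

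$$a_{ji}g_i=a_{ij}g_j,\qquad \kappa_ia_{ji}g_i=\kappa_ja_{ij}g_j.$$

So $a_{ij}=0$ for $i\ne j$, and we set $a_j=a_{jj}$. Now expand $r_i(a_j\mu_j)-r_j(a_i\mu_i)=[r_i,r_j]P$ using (10). The coefficients of $\mu_j$ and $\mu_k$ give (11) and (12).

If all $a_j$ equal $a$, then (11) and $n\ge2$ give $da=0$. Thus $P-a\mu$ is constant. ∎

### 5.2 Interfaces

Local triviality on a dense open set is not enough, because $\Phi$ could be pieced together from different trivial functions. Underwood's bounds arise in exactly this way (see §6).

**Proposition 4.** *Let $\Phi$ be a nontrivial generalized entropy that is locally trivial outside the zero set $Z$ of a nonzero analytic function on $\mathcal X$. Then there is an analytic hypersurface $\Sigma\subset\mathcal X$ on whose two sides $\Phi$ agrees with different trivial functions. Their difference has coefficients $(c,W)\ne0$ satisfying*

$$(c\mu+W)\cdot\ell=(c\mu+W)\cdot v=0\quad\text{on }\Sigma.\tag{13}$$

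*Moreover, $\Sigma$ can be chosen so that $d\beta|_\Sigma$ vanishes nowhere.*

*Proof.* The set $Z$ has a locally finite stratification into analytic submanifolds (see Bierstone and Milman, 1988). The strata of codimension at least two form a closed set that does not disconnect $\mathcal X$. The coefficients of $\Phi$ are locally constant off $Z$, so they must change across some hypersurface $\Sigma$. Continuity of $\Phi$ in the interior of $\mathcal K$ gives (13).

It remains to exclude that $\beta$ is constant on $\Sigma$. In that case, $\Sigma$ is an open piece of an isotherm $\sum_p(K_p-1)x_p=0$, and contains a segment. Since $S(\ell(x))$ is strictly concave, $c=0$. Then (13) gives constants $s,t$ with

$$w_p=-s(K_p-1),\qquad (w_p+w_0\lambda_p)K_p=-t(K_p-1).$$

Hence $w_0\lambda_p=(K_p-1)(s-t/K_p)$. Recall that $K_1>1>K_N$. If $w_0=0$, the cases $p=1,N$ give $s=t=0$, so $W=0$. We may therefore scale to $w_0=1$:

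$$\lambda_p=(K_p-1)(s-t/K_p),\qquad p=1,\dots,N.\tag{14}$$

Positivity of $\lambda$ gives $K_p\ne1$ and $sK_N<t<sK_1$, so $s,t>0$. With $J_p=1/K_p$, we obtain

$$\frac1{|\beta_p-\beta|}=\frac{\lambda_p}{|\ln K_p|}=\begin{cases}\dfrac{K_p-1}{\ln K_p}\Big(s-\dfrac t{K_p}\Big),&K_p>1,\\[2ex]\dfrac{J_p-1}{\ln J_p}\Big(t-\dfrac s{J_p}\Big),&K_p<1.\end{cases}$$

In each case, both factors are positive and increase with $|\ln K_p|$. Since $N\ge3$, two components fall in the same case. By (1), the one with the larger $|\ln K_p|$ has the larger $|\beta_p-\beta|$. This contradicts the display. ∎

### 5.3 Networks with Heat Integration

*Proof of Theorem 1.* Take $\Phi$ from Proposition 2(2). By (7), $P_h=b\circ\beta$ almost everywhere for some nondecreasing function $b$.

Let $Z$ be the zero set of the determinant of the covectors $d\beta,\ d\beta\circ C,\dots,\ d\beta\circ C^{n-1}$. In an eigenbasis, this is a Vandermonde determinant times $\prod_jd\beta(r_j)$. It is therefore nonzero exactly when the eigenvalues are simple and every $d\beta(r_j)\ne0$. At the vertex $e_1$, the eigenvectors are $e_p-e_1$ for $p\ge2$. Their eigenvalues $K_p(\beta_1)$ are distinct, and $d\beta(e_p-e_1)=(K_p-1)/\lambda_1\ne0$. So the determinant is not identically zero.

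Off $Z$, the last coordinate of $r_jP=a_j\mu_j$ reads

$$(b'\circ\beta)\,d\beta(r_j)=a_j\,d\beta(r_j).$$

Here $b'\circ\beta$ is the pullback of a distribution by a submersion. Hence all $a_j$ coincide, and $\Phi$ is locally trivial off $Z$.

Suppose $\Phi$ is nontrivial, and take $\Sigma$ from Proposition 4. Isotherms cross $\Sigma$ transversally, and $P_h$ is the same function of $\beta$ on both sides. Thus $c\beta+w_0$ vanishes on an interval, so $c=w_0=0$ and $w\ne0$. By (13), $\Sigma$ is an open piece of the hyperplane $w\cdot x=0$, and $w\cdot y(x)=0$ there. This contradicts Lemma 2. So $\Phi$ is trivial, and Proposition 2 completes the proof. ∎

### 5.4 Networks without Heat Integration

Let $N\ge4$. Condition (7) is no longer available, but (12) is no longer vacuous. Set

$$\varphi=a_1-a_n,\qquad \rho_j=\Gamma_{j1}^n/\Gamma_{1j}^n\quad(1<j<n).$$

Where the denominators are nonzero, (12) gives $a_j-a_n=\rho_j\varphi$. Apply (11) to $r_i(a_1-a_n)$ for $1<i<n$, to $r_1(a_2-a_n)$, and to $r_n(a_1-a_2)$. If $\rho_2\notin\{0,1\}$, the result is $d\varphi=\varphi\,\omega$, where

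$$\begin{aligned}
\omega(r_i)&=\Gamma_{1i}^1(\rho_i-1)-\Gamma_{ni}^n\rho_i\qquad(1<i<n),\\
\omega(r_1)&=\big(\Gamma_{21}^2(1-\rho_2)-\Gamma_{n1}^n-r_1\rho_2\big)/\rho_2,\\
\omega(r_n)&=\big(r_n\rho_2-\Gamma_{1n}^1+\Gamma_{2n}^2\rho_2\big)/(1-\rho_2).
\end{aligned}\tag{15}$$

The functions $\rho_j$ and the form $\omega$ depend neither on $\Phi$ nor on the scaling of the eigenvectors.

**Definition 2.** The pair $(x,\lambda)$ is *regular* if the eigenvalues are simple and, for some numbering of them, $\Gamma_{1j}^n\ne0$ for $1<j<n$, $\rho_2\notin\{0,1\}$, and $d\omega(r_1,r_2)\ne0$.

Differentiating $d\varphi=\varphi\omega$ gives $\varphi\,d\omega=0$. Near a regular point, therefore, $\varphi=0$, all $a_j$ coincide, and every generalized entropy is locally trivial.

**Proposition 5.** *For $N\ge4$, there is an analytic function $D\not\equiv0$ on $\mathcal X\times\Lambda$ such that $(x,\lambda)$ is regular whenever $D(x,\lambda)\ne0$.*

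*Proof.* See Appendix B. ∎

**Proposition 6.** *Let $N\ge4$. Suppose that $\lambda_p\ne\lambda_q$ and $\lambda_p\ne\lambda_q+\lambda_r$ for all distinct $p,q,r$. If (13) holds on an analytic hypersurface $\Sigma$ with $d\beta|_\Sigma\ne0$, then $(c,W)=0$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Choose $x^\circ$ with $D(x^\circ,\cdot)\not\equiv0$, and put

$$\mathcal D(\lambda)=D(x^\circ,\lambda)\prod_{p,q,r\ \text{distinct}}(\lambda_p-\lambda_q)(\lambda_p-\lambda_q-\lambda_r).$$

If $\mathcal D(\lambda)\ne0$, every generalized entropy is locally trivial off the zero set of the nonzero function $D(\cdot,\lambda)$. By Propositions 4 and 6, it is trivial. Proposition 2 completes the proof. ∎

## 6 Effect of Individual Assumptions

**Proposition 7.** *There is a task with $Q^{\rm HI}>Q^{\rm lo}$ in case (i) below, and a task with $Q^*>Q^{\rm lo}$ in cases (ii) and (iii):*

*(i) $N=2$; (ii) all latent heats are equal; (iii) $N=3$ and $\lambda_1\le\lambda_2$.*

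*Proof.* It suffices to find a nontrivial $\Phi$ to which Proposition 2(1) applies. Indeed, suppose the infimum always equals $Q^{\rm lo}$. Then $-\Delta\Phi\le0$ on the subspace of tasks with $\Delta h=\Delta S=0$, so $\Delta\Phi$ vanishes there. It follows that $\Phi$ is a linear combination of $f_1,\dots,f_N,h,S$.

Suppose $W=(w,1)$ takes both signs on $\mathcal K$, but $W\cdot\ell(x)$ and $W\cdot v(x)$ have the same sign for each $x$. Then $\Phi(u)=-\max\{0,W\cdot u\}$ is a nontrivial generalized entropy satisfying (6).

(i) Fix $\beta^*\in(\beta_2,\beta_1)$ and put $K^*=K(\beta^*)$. The two equations (14) have a solution $s,t>0$. With $w_p=-s(K_p^*-1)$,

$$W\cdot\ell(x)=s\Big(1-\sum_pK_p^*x_p\Big),\qquad W\cdot v(x)=t\Big(\sum_p\frac{y_p}{K_p^*}-1\Big).$$

Both have the sign of $\beta^*-\beta(x)$. So $P_h=-1$ for $\beta<\beta^*$ and $P_h=0$ for $\beta>\beta^*$, and (7) holds.

(ii) For $\theta\in(\alpha_{q+1},\alpha_q)$, take Underwood's weights $w_p=-\bar\lambda\alpha_p/(\alpha_p-\theta)$. Then

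$$W\cdot v(x)=-\bar\lambda\theta\sum_p\frac{y_p}{\alpha_p-\theta}=\frac{\theta}{\alpha\cdot x}\,W\cdot\ell(x).$$

(iii) See Appendix D. ∎

**Remark 3.** Consider the separation in Corollary 1 with equal latent heats. Let $\theta_q\in(\alpha_{q+1},\alpha_q)$ solve $\sum_p\alpha_pF_p/(\alpha_p-\theta_q)=0$. The functions in (ii) bound the lower limit of $Q^*/\bar\lambda$ from below by the Petlyuk duty

$$V^{\rm P}=\max_q\sum_{p\le q}\frac{\alpha_pF_p}{\alpha_p-\theta_q},$$

in agreement with Halvorsen and Skogestad (2003). For $N\ge4$ and generic latent heats arbitrarily close to $\bar\lambda$, (4) shows that the limit of $Q^*/\bar\lambda$ is instead

$$V^{\rm lo}=\frac{\sum_pF_p\ln(|F|/F_p)}{\ln(\alpha_1/\alpha_N)}.\tag{16}$$

Since $V^{\rm P}\ge\alpha_1F_1/(\alpha_1-\alpha_2)$, the ratio $V^{\rm P}/V^{\rm lo}$ is unbounded as $\alpha_2\to\alpha_1$. The infimal duty is therefore discontinuous in the latent heats, and it can drop by an arbitrarily large factor.

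## 7 Comparison with Prior Approaches

Table 1 evaluates (16) on five-component cases of Tumbalam Gooty et al. (2020, Table 3). We omit Case-D, for which only four feed flows are listed. By Theorem 1, $V^{\rm lo}$ is the limiting utility-generated vapor duty of heat-integrated networks for these same mixtures. By Theorem 2, it is also the limit without heat integration after an arbitrarily small generic change in the latent heats.

| Case | A | B | C | E | F | G | H |
|---|---|---|---|---|---|---|---|
| Reported MINLP optimum | 402.7 | 272.5 | 260 | 695.6 | 929.1 | 902.7 | 542 |
| $V^{\rm lo}$ | 110.4 | 70.8 | 59.8 | 362.8 | 97.9 | 41.4 | 79.5 |
| Ratio | 3.6 | 3.8 | 4.3 | 1.9 | 9.5 | 21.8 | 6.8 |

*Table 1: Optimal regular-column configurations compared with the second-law limit.*

## 8 Concluding Remarks

For the ideal mixtures of §2, we showed that the first and second laws are the only limits on the duty of single-pressure distillation in two settings. These are (i) three or more components with heat integration, and (ii) four or more components with generic latent heats and no heat integration. In these settings, the gap between an optimized configuration and the thermodynamic minimum is due entirely to the restricted flowsheet.

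The results concern infima, and the proofs do not exhibit the networks. They do not bound the number of stages or the internal flows, and they allow arbitrarily small temperature differences in heat exchangers. We have also not identified the exceptional set in Theorem 2. Thus the Petlyuk duty may well remain a good target for plants of ordinary size. How much equipment is needed to save a given fraction of it remains open.

## References

- S. I. Agafonov and E. V. Ferapontov. Systems of conservation laws in the context of the projective theory of congruences. *Izv. Math.*, 60, 1996.
- R. Agrawal and R. Tumbalam Gooty. Misconceptions about efficiency and maturity of distillation. *AIChE J.*, 66, 2020.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 93:252–268, 1971.
- E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.
- J. E. Drake and V. Manousiouthakis. IDEAS approach to process network synthesis: minimum utility cost for complex distillation networks. *Chem. Eng. Sci.*, 57, 2002.
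- A. Einstein and L. Szilard. Refrigeration. US Patent 1,781,541, 1930.
- M. Feinberg and R. Lavine. Thermodynamics based on the Hahn–Banach theorem: the Clausius inequality. *Arch. Ration. Mech. Anal.*, 82, 1983.
- Z. Fidkowski and L. Królikowski. Thermally coupled system of distillation columns: optimization procedure. *AIChE J.*, 32, 1986.
- Z. Fonyó. Thermodynamic analysis of rectification. I. Reversible model of rectification. *Int. Chem. Eng.*, 14, 1974.
- T. Fritz. Resource convertibility and ordered commutative monoids. *Math. Structures Comput. Sci.*, 27, 2017.
- I. J. Halvorsen. *Minimum Energy Requirements in Complex Distillation Arrangements*. Doctoral thesis, NTNU, 2001.
- I. J. Halvorsen and S. Skogestad. Minimum energy consumption in multicomponent distillation. 3. More than three products and generalized Petlyuk arrangements. *Ind. Eng. Chem. Res.*, 42, 2003.
- H. K. Jenssen and I. A. Kogan. Extensions for systems of conservation laws. *Comm. Partial Differential Equations*, 37, 2012. arXiv:1103.5250.
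- E. H. Lieb and J. Yngvason. The physics and mathematics of the second law of thermodynamics. *Phys. Rep.*, 310, 1999.
- T. J. Mathew, M. Tawarmalani, and R. Agrawal. Identifying energy-efficient and heat-integrated configurations for multicomponent distillation. AIChE Spring Meeting, 2022.
- H.-K. Rhee, R. Aris, and N. R. Amundson. On the theory of multicomponent chromatography. *Philos. Trans. R. Soc. A*, 267, 1970.
- M. Schaller, K. H. Hoffmann, G. Siragusa, P. Salamon, and B. Andresen. Numerically optimized performance of diabatic distillation columns. *Comput. Chem. Eng.*, 25:1537–1548, 2001.
- D. S. Sholl and R. P. Lively. Seven chemical separations to change the world. *Nature*, 532, 2016.
- R. Tumbalam Gooty, R. Agrawal, and M. Tawarmalani. Advances in MINLP to identify energy-efficient distillation configurations. arXiv:2010.12113, 2020.
- A. J. V. Underwood. Fractional distillation of multicomponent mixtures. *Chem. Eng. Prog.*, 44, 1948.

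## Appendix A. Proof of Proposition 1

Let $\mathcal C$ be the convex cone of tasks performed by networks without heat integration. It induces a partial order on $\mathcal V/(\mathcal C\cap-\mathcal C)$. Let $\langle f\rangle$ be the class of $[(f,0)]$. Heating and cooling show that every $[(f,h)]$ has this class. Mixing shows that $\langle f+f'\rangle\ge\langle f\rangle+\langle f'\rangle$. It suffices to prove that $\langle\cdot\rangle$ is additive, for then every task has class zero and lies in $\mathcal C$.

Fix $z\in\mathcal X$. Call a convex combination $z=\sum_kt_kz^k$, with $t_k>0$ and $z^k\in\mathcal X$, *exact* if $\langle z\rangle=\sum_kt_k\langle z^k\rangle$. Let $G$ be the set of points that occur in exact combinations. It contains $z$. Averages of exact combinations are exact, so any finitely many points of $G$ occur in a single one.

Given an exact combination, let $z'=\sum_ks_kz^k$ be any convex combination of its points. For small $\varepsilon>0$,

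$$\langle z\rangle\ge\varepsilon\langle z'\rangle+\sum_k(t_k-\varepsilon s_k)\langle z^k\rangle\ge\sum_kt_k\langle z^k\rangle=\langle z\rangle.$$

Hence $z'\in G$ and $\langle z'\rangle=\sum_ks_k\langle z^k\rangle$. So $G$ is convex, and $\langle\cdot\rangle$ is affine on it. Every segment from a point of $G$ to $z$ extends beyond $z$ within $G$, so $z$ lies in the relative interior of $G$.

Now take $z'\in G$ and a small $h>0$, and write $(z',h)=L\ell(x)+Vv(x)$. Then $z'=Lx+Vy(x)$ and $\langle z'\rangle=L\langle x\rangle+V\langle y(x)\rangle$, with $L,V>0$. Substituting this into an exact combination shows that $y(x)\in G$. As $h\downarrow0$, we have $x\to z'$, so $y(z')\in\operatorname{span}G$.

By Lemma 2, $G$ spans $\mathbb R^N$. Thus $\langle\cdot\rangle$ is affine near every point of $\mathcal X$, and hence on every segment in $\mathcal X$. By homogeneity, it is additive. ∎

## Appendix B. Proof of Proposition 5

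We first find one regular pair, close to the face $x_N=0$. Take

$$\lambda^\circ=(\bar\lambda,\dots,\bar\lambda,(1+\delta)\bar\lambda),$$

where $\delta\in(0,1)$ is small enough that $\lambda^\circ\in\Lambda$.

**Coordinates on the face.** Put $\sigma=e^{-\bar\lambda\beta}$ and $\alpha_p=e^{\bar\lambda\beta_p}$ for $p<N$. Then $K_p=\sigma\alpha_p$ for $p<N$, and $K_N=\sigma A$, where $A$ is a positive constant times $\sigma^\delta$. By (1), $A<\alpha_{N-1}$.

On the open face, let $\theta_j\in(\alpha_{j+1},\alpha_j)$, for $1\le j<n$, be the zeros of $\sum_{p<N}y_p/(\theta-\alpha_p)$. These are the standard coordinates of Langmuir chromatography (Rhee et al., 1970). In the identity

$$\sum_{p<N}\frac{y_p}{\theta-\alpha_p}=\frac{\prod_j(\theta-\theta_j)}{\prod_{p<N}(\theta-\alpha_p)},$$

take residues and then set $\theta=0$. This gives

$$y_p=\frac{\prod_j(\alpha_p-\theta_j)}{\prod_{q<N,\,q\ne p}(\alpha_p-\alpha_q)},\qquad \sigma=\frac{\prod_j\theta_j}{\prod_{p<N}\alpha_p},\qquad x_p=\frac{y_p}{\sigma\alpha_p}.$$

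With $\partial_j=\partial/\partial\theta_j$, it follows that

$$\partial_j\ln x_p=-\frac1{\alpha_p-\theta_j}-\frac1{\theta_j},\qquad \partial_jy=\sigma\theta_j\,\partial_jx,\qquad \partial_j\beta=-\frac1{\bar\lambda\theta_j},\qquad \partial_jA=\frac{\delta A}{\theta_j}.\tag{17}$$

Since $\lambda^\circ\cdot y$ is constant on the face, $B(\partial_j)=0$. So $\partial_j$ is an eigenvector of $C$ with eigenvalue $\sigma\theta_j$. By (8), $dx_N\circ C=K_N\,dx_N$ on the face, so the remaining eigenvalue is $\kappa_n=\sigma A$. These eigenvalues are distinct. Near a point of the open face, we can therefore choose analytic eigenvector fields with $r_j=\partial_j$ on the face for $j<n$, and $r_nx_N=1$.

**Extension to the face.** For $j<n$, the function $r_jx_N$ vanishes on the face, so $\mu_j$ is analytic across it. So is $x_N\mu_n$, which equals $-e_N$ on the face. Thus $\mu_1,\dots,\mu_{n-1},x_N\mu_n$ is an analytic frame for the annihilator of $\ell$ and $v$.

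For $j<n$ and $i\ne j$, expand $r_i\mu_j$ in this frame. This shows that every $\Gamma_{ij}^k$ is analytic, and that $\Gamma_{ij}^n=x_N\gamma_{ij}$ with $\gamma_{ij}$ analytic. By the bracket formula in (10), the $\Gamma_{jn}^k$ are analytic too.

**Values on the face.** Let $i,j<n$ be distinct. By (17), every coordinate of $\mu_j$ except the $N$th depends on $\theta_j$ alone. Passing to the limit in (9), we find that the $N$th coordinate is

$$-\frac{(1+\delta)A}{\theta_j(\theta_j-A)}.$$

Applying $\partial_i$, we obtain

$$\Gamma_{ij}^k=0\quad(k<n),\qquad \gamma_{ij}=\frac{\delta(1+\delta)A}{\theta_i(\theta_j-A)^2}>0.$$

Therefore $\rho_j=\gamma_{j1}/\gamma_{1j}$ is analytic across the face, and on the face

$$\rho_2=\frac{(\theta_2-A)^2/\theta_2}{(\theta_1-A)^2/\theta_1}.$$

Since $A<\theta_2<\theta_1$, we have $0<\rho_2<1$. So $\omega$ is analytic across the face. By (15), its restriction to the face is $-(\partial_1\ln\rho_2)\,d\theta_1$. Using $\theta_j\partial_jA=\delta A$, we compute

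$$d\omega(\partial_1,\partial_2)=\partial_1\partial_2\ln\rho_2=\frac{2\delta(1-\delta)A}{\theta_1\theta_2}\left[\frac{\theta_2}{(\theta_2-A)^2}-\frac{\theta_1}{(\theta_1-A)^2}\right]>0.$$

By continuity, $(x^\circ,\lambda^\circ)$ is regular for some $x^\circ\in\mathcal X$ near the face.

**Construction of $D$.** Choose a constant tangent vector $X^\circ$ with a nonzero component along every eigenvector at $(x^\circ,\lambda^\circ)$. Use the eigenvectors

$$r_j=\prod_{k\ne j}(C-\kappa_k)X^\circ.$$

If $\chi$ is the characteristic polynomial of $C$, then $d\kappa_j=-(d\chi)(\kappa_j)/\chi'(\kappa_j)$. Also, $\Gamma_{ij}^k=-r_k\ell\cdot r_i\mu_j/g(r_k,r_k)$. Hence every quantity in Definition 2 is a rational expression in $\kappa_1,\dots,\kappa_n$, with coefficients analytic on $\mathcal X\times\Lambda$. Forming these expressions requires division only by $\chi'(\kappa_j)$, $g(r_j,r_j)$, $\Gamma_{1j}^n$, $\rho_2$ and $1-\rho_2$.

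Let $\Pi(\kappa_1,\dots,\kappa_n)$ be the product of the numerators of these divisors and of $d\omega(r_1,r_2)$. It is nonzero at $(x^\circ,\lambda^\circ)$, and any pair at which it is nonzero for some numbering is regular. Put

$$D=\sum_\pi\Pi(\kappa_{\pi(1)},\dots,\kappa_{\pi(n)})^2,$$

where $\pi$ ranges over all permutations. This is a symmetric polynomial in the eigenvalues with analytic coefficients, so it is analytic on $\mathcal X\times\Lambda$. The eigenvalues are real, so $D(x^\circ,\lambda^\circ)>0$. ∎

## Appendix C. Proof of Proposition 6

We use the following published result.

**Lemma 3 (Ax, 1971).** *Let $\xi_1,\dots,\xi_d$, with $d\ge1$, be complex power series in one variable that have no constant term and are linearly independent over $\mathbb Q$. Then $\mathbb C(\xi_1,\dots,\xi_d,e^{\xi_1},\dots,e^{\xi_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

**Case $c=0$, $W\ne0$.** Put $\tilde w=w+w_0\lambda$. Then (13) reads $w\cdot x=0$ and $\sum_p\tilde w_pK_px_p=0$. We have $w\ne0$, since otherwise $w_0\,\lambda\cdot y=0$ and $W=0$. So $\Sigma$ is an open piece of the hyperplane $w\cdot x=0$.

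For $\beta$ in an interval, the level set of $\beta$ in $\Sigma$ spans the common annihilator of $w$ and $(K_p-1)_p$. Hence the vectors $w$, $(\tilde w_pK_p)_p$ and $(K_p-1)_p$ are linearly dependent. Their minor on distinct rows $p,q,r$ gives

$$\sum_{\rm cyclic}\Big[w_p(\tilde w_q-\tilde w_r)K_qK_r+\tilde w_p(w_q-w_r)K_p\Big]=0.$$

By hypothesis, these six exponentials in $\beta$ have distinct rates. So all six coefficients vanish.

The hyperplane meets $\mathcal X$, so there are $q,r$ with $w_q>0>w_r$. For every other $p$, the coefficient of $K_p$ gives $\tilde w_p=0$. The coefficients of $K_rK_p$ and $K_pK_q$ then give $\tilde w_r=\tilde w_q=0$. Thus $w=-w_0\lambda$, which cannot have entries of both signs. This is a contradiction.

**Case $c\ne0$.** Scale to $c=1$. By (13) and (2), $\mu+W=r\mu$ for an analytic vector field $r$ defined along $\Sigma$. Since $\mu$ is injective, we may shrink $\Sigma$ so that $r\ne0$. In coordinates,

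$$r(\ln x_p)=\ln x_p-w_p,\qquad d\beta(r)=\beta+w_0.$$

Differentiating (13) along any $X$ tangent to $\Sigma$ gives $g(r,X)=\tilde g(r,X)=0$. So both $r$ and $Cr$ are $g$-normal to $\Sigma$. Hence $Cr=\kappa r$ for an analytic function $\kappa$ on $\Sigma$. With $B=B(r)$, equation (9) becomes

$$(K_p-\kappa)(\ln x_p-w_p)=K_p\lambda_p(\beta+w_0)+B(K_p-1).\tag{18}$$

The level sets of $\beta$ in $\Sigma$ have dimension $N-3\ge1$. Take a nonconstant analytic arc $x(t)$ in a level set with $\beta\notin\{\beta_1,\dots,\beta_N\}$. Along it, the $K_p$ are distinct constants different from 1.

If $\kappa\equiv K_p$ on the arc for some $p$, then (18) makes $B$ constant. It then makes $x_q$ constant for every $q\ne p$, which is impossible. So, in the field of meromorphic germs at $t=0$, every $\ln x_p$ lies in $\mathbb C(\kappa,B)$. The entries of $C$ lie in $\mathbb C(x)$, so $\kappa$ is algebraic over $\mathbb C(x)$. Therefore

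$$\operatorname{trdeg}\mathbb C(x,\ln x)\le\operatorname{trdeg}\mathbb C(x)+1.\tag{19}$$

The germs $\ln(x_p(t)/x_p(0))$ generate a free abelian group of rank $d\ge1$. Let $\xi_1,\dots,\xi_d$ be a basis. Then $\mathbb C(\ln x)=\mathbb C(\xi)$ and $\mathbb C(x)=\mathbb C(e^\xi)$. By Lemma 3 and (19), $e^{\xi_1},\dots,e^{\xi_d}$ are algebraically independent.

However, each $x_p$ is a positive multiple of a Laurent monomial in these germs, and at least one monomial is nonconstant. So $\sum_px_p=1$ is a nontrivial algebraic relation among them. This is a contradiction. ∎

## Appendix D. Proof of Proposition 7(iii)

On the edge $x_3=0$, differentiating the bubble-point and dew-point equations gives $dy_1/dx_1=K_1K_2(\lambda\cdot x)/(\lambda\cdot y)$. The eigenvalue of $C$ along the edge is therefore

$$\frac{\tilde g}{g}=K_1K_2\Big(\frac{\lambda\cdot x}{\lambda\cdot y}\Big)^2.$$

Since $K_1\ge1$, $y_1\ge x_1$ and $\lambda_1\le\lambda_2$, this is at least $K_2$. The other eigenvalue is $K_3<K_2$. So $C$ has two transverse analytic eigendirections near the closed edge.

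By (8), every edge of the triangle is an integral curve of an eigendirection. Hence there are analytic coordinates $(s,t)\in[0,1]\times[0,t_1]$ on a strip along $x_3=0$ such that $r_1=\partial_s$ and $r_2=\partial_t$. In them, $x_1,x_2,x_3$ are positive analytic multiples of $s$, $1-s$, $t$, respectively.

It follows that $\partial_s\partial_t\mu$ is analytic on the closed strip. So are $s(1-s)\mu_1$ and $t\mu_2$, which are independent there when $t_1$ is small. Thus $\partial_s\partial_t\mu=\Gamma\mu_1+\Gamma'\mu_2$, with $\Gamma,\Gamma'$ analytic on the closed strip.

Let $\psi\not\equiv0$ be smooth with compact support in $(0,t_1)$. By Picard iteration, the linear Goursat problem

$$\partial_ta_1=\Gamma(a_2-a_1),\qquad\partial_sa_2=\Gamma'(a_1-a_2),\qquad a_1(s,t_1)=0,\qquad a_2(0,t)=\psi(t)$$

has a smooth bounded solution that vanishes near $t=t_1$. These equations say that the form $a_1\mu_1\,ds+a_2\mu_2\,dt$ is closed. Extended by zero, it equals $d\tilde P$ for a smooth map $\tilde P$ on $\mathcal X$. The coordinate $\tilde P_h$ is bounded, because $a_1$, $a_2$ and $d\beta$ are bounded on the strip.

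Put $P=\mu+\varepsilon\tilde P$ and $\Phi(u)=P(x(u))\cdot u$. Since $dP$ annihilates $\ell$ and $v$, the gradient of $\Phi$ is $P(x(u))$. Over the strip, consider a variation of $u=L\ell+Vv$ that moves $x$ by $X_1r_1+X_2r_2$. By (2), the Hessian of $\Phi$ in this direction is

$$-\sum_{j=1}^2(1+\varepsilon a_j)(L+V\kappa_j)\,g(r_j,r_j)X_j^2,$$

which is nonpositive for small $\varepsilon>0$. Elsewhere, the Hessian is that of $S$. Since $\Phi$ is continuous on $\mathcal K$, it is a generalized entropy. It is nontrivial because $a_2$ is not constant. Finally, $P_h$ is bounded, so scaling $\Phi$ and adding a multiple of $h$ yields (6). ∎
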